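\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{model}[thm]{Model}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dperm}{d_{\mathrm{perm}}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{The Price of an Uncertain Noise Variance\\ in Equal-Weight Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wrong noise variance biases the likelihood fit of a Gaussian mixture. We determine how much of the damage no estimator can avoid, for equal-weight mixtures with a fixed number $K\ge3$ of bounded means. When the variance is known, $K$ moments identify the means. On the line, and for $K\ge5$, we prove that an unknown variance raises this number to exactly $2K-4$. The minimax error therefore deteriorates from $n^{-1/(2K)}$ to $n^{-1/(4K-8)}$, and the worst-case sample complexity at low signal-to-noise ratio (SNR) grows from $\SNR^{-K}$ to $\SNR^{-(2K-4)}$. For every $K\ge3$ we find the minimax error, up to constants, as a joint function of the sample size, the signal level and the accuracy $\eps$ to which the variance is known. At a fixed signal level, the known-variance rate survives if and only if $\eps=O(n^{-(K+1)/(4K)})$. The same results hold in every fixed dimension when the common covariance matrix is uncertain. If the noise is known to be isotropic and the dimension is at least two, an uncertain variance does not change the rate.
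\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem description}

Consider $n$ independent observations from the equal-weight Gaussian mixture
\begin{equation}\label{eq:model}
P_{\bm\mu,\Sigma}\triangleq\frac1K\sum_{k=1}^K\cN(\mu_k,\Sigma),\qquad \bm\mu=(\mu_1,\dots,\mu_K)\in(\R^d)^K .
\end{equation}
The task is to estimate the means. The noise level is usually supplied by a separate calibration, and so it is only approximately correct.

Serov, Balanov and Bendory~\cite{SBB} studied the case $\Sigma=\sigma^2I_d$ when the likelihood is maximized with a different variance $\tau^2$. They showed that a fixed ratio $\tau/\sigma<1$ produces a squared bias of order at least $\sigma^2$ at low SNR. They also showed that the configuration in which all fitted means coincide becomes locally stable once $\tau^2/\sigma^2-1$ exceeds a multiple of the SNR. These are properties of one family of estimators. Another estimator could try to learn the variance from the data, or to avoid using it. This leads to the question addressed here:
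\begin{quote}
\emph{How accurately must the noise be calibrated, and what does the best estimator lose when it is not?}
\end{quote}

\subsection{Estimation under variance uncertainty}

At low SNR, the cost of estimation is governed by the number of moments that identify the model~\cite{BNR,KB}. With a known variance this number is $K$, because $K$ power sums determine $K$ points. An unknown variance adds one parameter, so one might expect it to add one or two moments. For mixtures with arbitrary weights it adds exactly one~\cite{Lindsay,WY}. For equal weights the answer is very different.

\begin{thm}[Informal theorem: the price of an uncertain variance]
Consider~\eqref{eq:model} with fixed $K\ge3$ and $d$, and bounded means. Suppose that either $d=1$ and the variance is uncertain, or $d\ge2$ and the whole matrix $\Sigma$ is uncertain. Let $m_3=4$, $m_4=6$, and $m_K=2K-4$ for $K\ge5$.
\begin{enumerate}
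\item \emph{No calibration.} Exactly $m_K$ moments are needed to identify every such mixture. The minimax error of the means is of order $n^{-1/(2m_K)}$.
\item \emph{Calibration to accuracy $\eps$.} The minimax error is given, up to constants, by the explicit formula~\eqref{eq:Omega}. At a fixed signal level, it matches the known-variance rate $n^{-1/(2K)}$ if and only if $\eps=O(n^{-(K+1)/(4K)})$.
\item \emph{Low SNR.} The worst-case sample complexity is $\SNR^{-K}$ if $\eps\ll\SNR$, and $\SNR^{-m_K}$ if $\eps\gtrsim\SNR$.
\end{enumerate}
If instead $d\ge2$ and the noise is known to be isotropic, the known-variance rates hold even for $\eps$ of constant order.
\end{thm}

For large $K$, a single unknown scalar thus nearly squares the worst-case sample complexity on the line. Table~\ref{tab:summary} compares the extreme cases. The formal statements are in Sections~\ref{sec:moments} and~\ref{sec:minimax}.

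\begin{table}[ht]
\centering\small
\caption{\textbf{Worst-case cost of estimating $K\ge5$ equally weighted bounded means}}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Noise & Moments & Minimax error & Samples at low SNR\\
\midrule
Known & $K$ & $n^{-1/(2K)}$ & $\SNR^{-K}$\\
Unknown isotropic variance, $d\ge2$ & $K$ & $n^{-1/(2K)}$ & $\SNR^{-K}$\\
Unknown variance, $d=1$ & $2K-4$ & $n^{-1/(4K-8)}$ & $\SNR^{-(2K-4)}$\\
Unknown covariance, any $d$ & $2K-4$ & $n^{-1/(4K-8)}$ & $\SNR^{-(2K-4)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

For univariate mixtures with arbitrary weights, the minimax Wasserstein rate is $n^{-1/(4K-2)}$ when the variance is known~\cite{HK,WY}. Wu and Yang~\cite{WY}, building on Lindsay~\cite{Lindsay}, proved that it is $n^{-1/(4K)}$ when the variance is unknown. Bui~\cite{Bui} recently determined the dependence on the dimension for an unknown common covariance, again through moments of order $2K$. These upper bounds apply to equal weights, but the matching lower bounds use unequal ones. Our results show that for $K\ge3$ the rate $n^{-1/(4K)}$ is not the right one in~\eqref{eq:model}.

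For equal weights and a known kernel, Hundrieser, Manole, Litskevich and Munk~\cite{HMLM} obtained the rate $n^{-1/(2K)}$ and local refinements of it. They use complex moments in the plane, and our short treatment of isotropic noise in dimension $d\ge2$ is an application of that device. Algebraic work on homoscedastic mixtures~\cite{AAR,LAR} studies the moment equations at generic parameters, and so does not see the special configurations that determine minimax rates.

Several of our tools are standard. From~\cite{WY} we take the strategy of comparing moments through test polynomials, the Hermite expansion of the $\chi^2$-divergence, and the reduction to one-dimensional projections. Counting sign changes of a difference of mixtures is classical; see~\cite{LR}. The idea of treating the two outermost points as a pair comes from the usual proof of the five-variable inequality $\sum_i\prod_{j\ne i}(x_i-x_j)\ge0$ discussed in~\cite{Lax}. Lemma~\ref{lem:skew} verifies a skewness condition of the kind introduced by van Zwet~\cite{vZ}. To our knowledge, the exact order $m_K$, the construction attaining it, and the dependence of the risk on the calibration error are new.

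\section{Preliminaries and theoretical framework}

\paragraph{Notation.}
Fix $K\ge3$, $d\ge1$ and $\beta_0\ge1$. The letters $c,C$ denote positive constants that depend only on $K,d,\beta_0$ and may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Configurations are compared by
\[
\dperm(\bm\mu,\bm\mu')\triangleq\min_{\pi\in S_K}\Big(\sum_k\|\mu_k-\mu'_{\pi(k)}\|^2\Big)^{1/2}.
\]

\subsection{Gaussian mixtures with an uncertain variance}

We choose units in which the calibrated variance equals one.

\begin{model}\label{model}
For $0<\beta\le\beta_0$ and $0\le\eps\le1/2$, the observations are i.i.d.\ from $P_{\bm\mu,\Sigma}$, where $(\bm\mu,\Sigma)$ belongs to
\[
\Theta(\beta,\eps)\triangleq\big\{(\bm\mu,\Sigma):\ \max_k\|\mu_k\|\le\beta,\ \|\Sigma-I_d\|_{\mathrm{op}}\le\eps\big\}.
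\]
\end{model}

The largest SNR in this class is of order $\beta^2$, and $\eps$ is the calibration error. The minimax error is
\[
\cR_n(\beta,\eps)\triangleq\inf_{\widehat{\bm\mu}}\ \sup_{\Theta(\beta,\eps)}\big(\E\,\dperm^2(\widehat{\bm\mu},\bm\mu)\big)^{1/2}.
\]
We write $\cR_n^{\mathrm{iso}}$ for the same quantity when $\Sigma$ is also required to be a multiple of $I_d$. For $d=1$ the two coincide.

\subsection{Moment discrepancies}

For $a,b\in\R^K$ and $t\ge0$, define
\begin{equation}\label{eq:L}
L_j(a,b,t)\triangleq\sum_{k=1}^Kb_k^j-\sum_{k=1}^K\E(a_k+\sqrt t\,Z)^j .
\end{equation}
Convolution with $\cN(0,\sigma^2)$ acts on moments by a unit triangular matrix. Hence the univariate mixtures $P_{a,\sigma^2+t}$ and $P_{b,\sigma^2}$ share their first $m$ moments if and only if $L_1=\dots=L_m=0$. For $\sigma^2\le3/2$ and $m\le2K$, the largest difference between their first $m$ moments is comparable to $\max_{j\le m}|L_j|$.

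\subsection{The rate function}

Define the integers
\begin{equation}\label{eq:nu}
\nu_r\triangleq\max\{2K-r-2,\ 2\lfloor K/2\rfloor+2\}\quad(2\le r\le K-2),\qquad \nu_{K-1}\triangleq K+1 .
\end{equation}
They satisfy $\nu_2=m_K$ and $K<\nu_r\le\min\{m_K,2K-r\}$. For $\delta,\eps\ge0$ and $\beta>0$, put
\begin{align}
w_r&\triangleq\min\Big\{\beta,\ \ \delta^{1/\nu_r},\ \ (\eps\beta^{r-2})^{1/r},\ \ \big(\eps^{\nu_r-r}\delta^{r-2}\big)^{\frac1{r(\nu_r-2)}}\Big\},\label{eq:wr}\\
\Omega(\delta,\eps,\beta)&\triangleq\max\big\{\min\{\beta,\delta^{1/K}\},\ w_2,\dots,w_{K-1}\big\}.\label{eq:Omega}
\end{align}
In particular, $w_2=\min\{\beta,\delta^{1/m_K},\sqrt\eps\}$. A number $w>0$ satisfies $w\le w_r$ if and only if there is an $s$ with
\begin{equation}\label{eq:feasible}
w\le s\le\beta,\qquad w^rs^{2-r}\le\eps,\qquad w^rs^{\nu_r-r}\le\delta,
\end{equation}
as one sees by eliminating $s$.

The form~\eqref{eq:feasible} describes the hard instances. They have overall size $s$ and contain a cluster of $r$ means of width $w$. A change of variance by $w^rs^{2-r}$ conceals a rearrangement of this cluster, leaving a trace of size only $w^rs^{\nu_r-r}$ in the distribution.

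\section{Identification from moments}\label{sec:moments}

\begin{thm}[Exact number of moments]\label{thm:moments}
Let $K\ge3$ and $d\ge1$. Two mixtures of the form~\eqref{eq:model} whose moments agree up to order $m_K$ have the same covariance matrix $\Sigma$ and the same means up to permutation. This fails if $m_K$ is replaced by $m_K-1$.
\end{thm}

The theorem is deduced in Appendix~\ref{app:moments} from the two quantitative statements below, which also drive the statistical results.

\subsection{Stability}

\begin{proposition}[Moment comparison]\label{prop:upper}
Let $a,b\in[-\beta,\beta]^K$ with $0<\beta\le\beta_0$, let $0\le t\le1$, and put $\delta=\max_{1\le j\le m_K}|L_j(a,b,t)|$. Then
\begin{enumerate}
\item $t\le C\delta^{2/m_K}$;
\item $\dperm(a,b)\le C\,\Omega(\delta,t,\beta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The distribution functions of $\sum_k\cN(a_k,t)$ and of the point masses at the $b_k$ cross at most $2K-1$ times. A polynomial vanishing at the crossings gives the classical order $2K$. Equal weights supply something more: the lowest two units of mass of $\sum_k\cN(a_k,t)$ are always skewed to the left. Because of this, two roots can do the work of the four outermost ones. The saving is available at both ends when $K\ge5$, which gives $2K-4$.

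\subsection{Mixtures with many common moments}

\begin{proposition}[Construction]\label{prop:lower}
For every $2\le r\le K-1$ and $0<u\le1$, there exist $a,b\in[-C,C]^K$ and $0<t\le u^r$ such that
\[
L_j(a,b,t)=0\quad(1\le j<\nu_r),\qquad \dperm(a,b)\ge cu .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For $r=2$ and $K\ge5$, the configurations lie, after an affine map, near the Chebyshev points $\cos(j\pi/(K-3))$, $0\le j\le K-3$, with each endpoint taken twice. There, a change of variance can be undone in $2K-5$ moments at once by moving only $K$ means.

\section{Mean estimation under variance uncertainty}\label{sec:minimax}

All results of this section are proved in Appendix~\ref{app:stat}.

\begin{thm}[Minimax phase diagram]\label{thm:main}
Under Model~\ref{model} with $K\ge3$ and $d\ge1$, uniformly over $n\ge1$, $0<\beta\le\beta_0$ and $0\le\eps\le1/2$,
\[
\cR_n(\beta,\eps)\asymp\Omega(n^{-1/2},\eps,\beta).
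\]
The upper bound is attained by fitting the moments of order at most $m_K$ over $\Theta(\beta,\eps)$.
\end{thm}

\subsection{Fixed signal level}

\begin{corollary}\label{cor:fixed}
In the setting of Theorem~\ref{thm:main}, fix $\beta$ and let $n\to\infty$.
\begin{enumerate}
\item For fixed $\eps>0$, $\cR_n(\beta,\eps)$ is of order $n^{-1/(2m_K)}$. The minimax root-mean-squared error for $\Sigma$, in operator norm, is of order $n^{-1/m_K}$.
\item $\cR_n(\beta,\eps_n)=O(n^{-1/(2K)})$ if and only if $\eps_n=O(n^{-(K+1)/(4K)})$.
\end{enumerate}
\end{corollary}

A variance error $\eps$ blurs each mean by $\sqrt\eps$, which suggests that $\eps\asymp n^{-1/K}$ should be harmless. The second part shows that this is wrong for every $K\ge4$. The required accuracy is always finer than $n^{-1/4}$, however slow the rate for the means is.

\subsection{Low-SNR regime}

\begin{corollary}\label{cor:low}
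In the setting of Theorem~\ref{thm:main}, let $\beta_n\to0$.
\begin{enumerate}
\item If $\eps_n/\beta_n^2\to0$, then $\cR_n(\beta_n,\eps_n)=o(\beta_n)$ if and only if $n\beta_n^{2K}\to\infty$.
\item If $\liminf\eps_n/\beta_n^2>0$, then $\cR_n(\beta_n,\eps_n)=o(\beta_n)$ if and only if $n\beta_n^{2m_K}\to\infty$.
\end{enumerate}
\end{corollary}

The transition occurs at $\eps\asymp\SNR$, the same scale as the collapse threshold of~\cite{SBB}. Here it constrains every estimator.

\subsection{Isotropic noise in higher dimensions}

\begin{proposition}\label{prop:iso}
Let $K\ge3$ and $d\ge2$. Among mixtures~\eqref{eq:model} with isotropic noise of unknown variance, the moments up to order $K$ determine the means, and those up to order $K-1$ do not. Uniformly over $n\ge1$, $0<\beta\le\beta_0$ and $0\le\eps\le1/2$,
\[
\cR_n^{\mathrm{iso}}(\beta,\eps)\asymp\min\{\beta,n^{-1/(2K)}\}.
\]
\end{proposition}

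Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:iso} give the minimax error in the isotropic model of~\cite{SBB}, for $K\ge3$ bounded means, in every fixed dimension.

\section{Four-component mixtures}

For $K=4$ we have $\nu_2=6$ and $\nu_3=5$. At a fixed signal level, Theorem~\ref{thm:main} gives four regimes:
\[
\cR_n(1,\eps)\asymp
\begin{cases}
n^{-1/8}, & \eps\le n^{-5/16},\\
\eps^{2/9}n^{-1/18}, & n^{-5/16}\le\eps\le n^{-1/5},\\
\eps^{1/2}, & n^{-1/5}\le\eps\le n^{-1/6},\\
n^{-1/12}, & n^{-1/6}\le\eps\le1/2 .
\end{cases}
\]
In the first regime the variance is effectively known. In the second, the hard instances consist of three nearby means and one distant mean, and the error exceeds both the known-variance rate and the blur $\sqrt\eps$. In the third, the blur dominates. In the fourth, the data locate the variance at least as well as the calibration does.

\section{Discussion and outlook}

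The failures of the misspecified likelihood found in~\cite{SBB} have different meanings in different settings. For isotropic noise in dimension at least two, a different estimator avoids them at no cost in rate. On the line, or when the noise may be slightly colored, a substantial loss is unavoidable. Equal weights save $K-1$ moments over arbitrary weights when the variance is known, but at most four when it is not.

\paragraph{Future work.}
Our statements concern the worst case over the means, and particular configurations can be much easier. Local minimax rates remain to be found. We have not tracked the dependence of the constants on $K$ and $d$, and we make no claim about the computational cost of the moment estimator. It would also be useful to know whether maximizing the likelihood jointly over the means and the covariance attains the rates of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
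\bibitem{AAR} D.~Agostini, C.~Am\'endola and K.~Ranestad. Moment identifiability of homoscedastic Gaussian mixtures. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem{Bui} Q.~D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.
\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem{HR} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{HMLM} S.~Hundrieser, T.~Manole, D.~Litskevich and A.~Munk. Local Poisson deconvolution for discrete signals. Preprint, 2025.
\bibitem{KB} A.~Katsevich and A.~S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.} 76, 2023.
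\bibitem{Lax} A.~Lax and P.~D. Lax. On sums of squares. \emph{Linear Algebra Appl.} 20, 1978.
\bibitem{LAR} J.~Lindberg, C.~Am\'endola and J.~I. Rodriguez. Estimating Gaussian mixtures using sparse polynomial moment systems. Preprint, 2021.
\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 1989.
\bibitem{LR} B.~Lindsay and K.~Roeder. Moment-based oscillation properties of mixture models. \emph{Ann. Statist.} 25, 1997.
\bibitem{Ost} A.~M. Ostrowski. \emph{Solution of Equations in Euclidean and Banach Spaces}, Appendix~A. Academic Press, 1973.
\bibitem{SBB} V.~Serov, A.~Balanov and T.~Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.
\bibitem{vZ} W.~R. van Zwet. Mean, median, mode II. \emph{Statist. Neerlandica} 33, 1979.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
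\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

Throughout Appendices~\ref{app:prelim} and~\ref{app:upper}, let $a_1\le\dots\le a_K$, $b_1\le\dots\le b_K$ and $t>0$. Put
\[
F(x)=\sum_k\Phi\Big(\frac{x-a_k}{\sqrt t}\Big),\qquad G(x)=F(x)-\#\{k:b_k\le x\}.
\]
Integration by parts gives, for every polynomial $f$,
\begin{equation}\label{eq:parts}
\int f'G\,dx=\sum_kf(b_k)-\sum_k\E f(a_k+\sqrt t\,Z).
\end{equation}
Define the quantiles $q_k$ by $F(q_k)=k$, with $q_0=-\infty$ and $q_K=\infty$. Let $X_k$ be a random variable with density $F'$ on $(q_{k-1},q_k)$, and let $\bar x_k=\E X_k$.

\subsection{Location and skewness of the quantiles}

\begin{lem}\label{lem:location}
For $p\ge1$ we have $\E|X_k-a_k|^p\le Kt^{p/2}\,\E|Z|^p$. In particular, $|\bar x_k-a_k|\le K\sqrt t$. Moreover, $|q_k-(a_k+a_{k+1})/2|\le C\sqrt t$ for $1\le k<K$.
\end{lem}

\begin{proof}
Pairing $a_k$ with $X_k$ is the monotone coupling between the point masses at the $a_k$ and the measure $dF$. It minimizes convex transport costs, so it costs no more than pairing $a_k$ with $a_k+\sqrt tZ$. This proves the first claim.

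For the last claim, scale to $t=1$. Let $h=(a_{k+1}-a_k)/2$ and $x=a_k+h+y$ with $y>0$. Then $F(x)-k\ge\Phi(y-h)-K\Phi(-y-h)$. By log-concavity of $\Phi$,
\[
\frac{\Phi(y-h)}{\Phi(-y-h)}\ge\frac{\Phi(y)}{\Phi(-y)},
\]
which exceeds $K$ for $y=C$. Hence $q_k\le a_k+h+C$. The lower bound follows by reflection.
\end{proof}

\begin{lem}[Skewness]\label{lem:skew}
If $x<y$ and $F(x)+F(y)=2$, then $F'(x)\le F'(y)$.
\end{lem}

\begin{proof}
Scale to $t=1$. Put $h=(y-x)/2$, $u_k=(x+y)/2-a_k$, and
\[
p(u)=\tfrac12\big[\Phi(u+h)+\Phi(u-h)\big],\qquad \ell(u)=\varphi(u+h)-\varphi(u-h).
\]
We know that $\sum_kp(u_k)=1$, and we must show that $\sum_k\ell(u_k)\ge0$. The function $\ell$ is odd and is positive on $(-\infty,0)$. For $u<0$, writing $p(u)=\int_0^\infty p'(u-v)\,dv$ gives
\[
\frac{p(u)}{\ell(u)}=\frac12\int_0^\infty e^{uv-v^2/2}\big[\coth(|u|h)\cosh(vh)+\sinh(vh)\big]\,dv .
\]
This increases with $u$, so $\ell/p$ decreases on $(-\infty,0)$.

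If all $u_k\le0$, there is nothing to prove. Otherwise $u_1>0$, and $\sum_{k\ge2}p(u_k)=1-p(u_1)=p(-u_1)$. Thus $u_k\le-u_1$ for all $k\ge2$, and
\[
\sum_{k\ge2}\ell(u_k)\ge\frac{\ell(-u_1)}{p(-u_1)}\sum_{k\ge2}p(u_k)=-\ell(u_1).\qedhere
\]
\end{proof}

\subsection{Two roots in place of four}

\begin{lem}[Edge inequality]\label{lem:edge}
Suppose that $b_1<q_1<b_2<z\le\min\{q_2,b_3\}$. Then there is $\gamma\in(q_1,z]$ such that
\[
\int_{-\infty}^z(x-b_1)(x-\gamma)\,S(x)\,G(x)\,dx\ge0
\]
for every polynomial $S$ that is nonnegative and nonincreasing on $(-\infty,z]$.
\end{lem}

\begin{proof}
\emph{Step 1: Choice of $\gamma$.}
Translate so that $q_1=0$. For $u>0$, define $T(u)\in(0,q_2)$ by $F(-u)+F(T(u))=2$. Lemma~\ref{lem:skew} gives $0<T'\le1$. If $U=-X_1$, then $T(U)$ has the law of $X_2$. Set
\[
V=\min\{T(U),z\},\qquad\gamma=\min\{T(-b_1),z\}.
\]
The map $\min\{T,z\}$ is nondecreasing and $1$-Lipschitz. Therefore $V-\gamma$ lies between $0$ and $U+b_1$.

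Let $D=\gamma-b_1$ and $\psi(y)=y^3/3+Dy^2/2$. The function $\psi$ decreases on $[-D,0]$ and increases on $[0,\infty)$. Since $U+b_1\ge-D$, we obtain
\begin{equation}\label{eq:psi}
\E\psi(V-\gamma)\le\E\psi(U+b_1).
\end{equation}

\emph{Step 2: Partial integrals.}
Put $h(x)=(x-b_1)(x-\gamma)$, $H(x)=\psi(x-\gamma)$ and $J(x)=\int_{-\infty}^xhG$. Then $H'=h$ and $H(b_1)-H(x)=\psi(b_1-x)$. We claim that $J\ge0$ on $(-\infty,z]$.

On $(-\infty,0)$, both $h$ and $G$ are positive to the left of $b_1$ and negative to its right. So $J\ge0$ there. By~\eqref{eq:psi},
\[
J(0)=H(b_1)-\E H(X_1)=\E\psi(U+b_1)\ge\E H(V).
\]
On $(0,z)$ we have $G(x)=\mathbb P(V\le x)-\mathbf 1\{b_2\le x\}$. Hence, for $0\le x\le z$,
\[
J(x)-J(0)=H(\min\{b_2,x\})-\E H(\min\{V,x\}).
\]
On $[0,\infty)$ the function $H$ is nonnegative, decreases up to $\gamma$, and increases afterwards. If $x\ge\gamma$, then $H(\min\{V,x\})\le H(V)$. If $x<\gamma$, then $H(\min\{b_2,x\})\ge H(x)$ and $H(\min\{V,x\})\le H(V)+H(x)$. In both cases $J(x)\ge J(0)-\E H(V)\ge0$.

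\emph{Step 3: The weight $S$.}
Integrating by parts, $\int_{-\infty}^zhSG=J(z)S(z)-\int_{-\infty}^zJS'\ge0$.
\end{proof}

\section{Moment comparison: proofs}\label{app:upper}

\subsection{A test polynomial}

Let $\cB\subseteq\{1,\dots,K\}$ be a possibly empty set of consecutive indices. Since $F$ is the sum of the distribution functions of the $X_k$, we may define $G_\cB$ by replacing $X_k$ with the constant $\bar x_k$ for every $k\in\cB$:
\[
G_\cB(x)=\sum_{k\notin\cB}\mathbb P(X_k\le x)+\#\{k\in\cB:\bar x_k\le x\}-\#\{k:b_k\le x\}.
\]
For $1\le k<K$, let $z_k$ be the point of $[b_k,b_{k+1}]$ nearest to $q_k$. Put $z_0=-\infty$ and $z_K=\infty$.

\begin{lem}\label{lem:test}
Let $r=|\cB|\ne1$. There is a polynomial $g$ with leading coefficient $\pm1$ and the following properties.
\begin{enumerate}
\item $\deg g+1$ is at most $m_K$ if $r=0$, at most $\nu_r$ if $2\le r<K$, and at most $K$ if $r=K$.
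\item The roots of $g$, with multiplicity, form a sublist of the following list: the points $z_1,\dots,z_{K-1}$; the points $b_k$ with $k\notin\cB$; one point of $[z_1,z_2]$ if $1,2\notin\cB$; and one point of $[z_{K-2},z_{K-1}]$ if $K-1,K\notin\cB$.
\item $\int gG_\cB\ge\int_I|gG_\cB|$. Here $I=(q_2,q_3)$ if $r=0$. Otherwise $I$ is the interval between $\bar x_k$ and $b_k$, for any $k\in\cB$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: Signs.}
If $x\in(z_{k-1},b_k)$, then $x>q_{k-1}$ and exactly $k-1$ of the $b_j$ are at most $x$. So $G_\cB(x)\ge0$. Similarly, $G_\cB\le0$ on $(b_k,z_k)$. If $k\in\cB$, then $G_\cB$ vanishes on the first of these intervals when $\bar x_k\ge b_k$, and on the second when $\bar x_k<b_k$.

For $k\notin\cB$, label these two intervals $+$ and $-$, even if they are empty. For $k\in\cB$, label the single interval $(z_{k-1},z_k)$ with $+$ if $\bar x_k<b_k$ and with $-$ otherwise. Reading from left to right gives a word of $2K-r$ signs. Place one root at each boundary between two different letters. With the appropriate overall sign, this defines a polynomial $g_0$ such that $g_0G_\cB\ge0$ almost everywhere. The number of runs in the word is $\deg g_0+1$.

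\emph{Step 2: Reduction at an edge.}
Call the left edge \emph{reducible} if $1,2\notin\cB$ and the fifth letter is $+$. In that case
\[
g_0(x)=(x-b_1)(x-z_1)(x-b_2)(x-z_2)\,S(x),
\]
where $S$ is a product of factors $\zeta-x$ with $\zeta\ge z_2$. If two of the four displayed roots coincide, delete them. This does not affect the signs. Otherwise $b_1<z_1<b_2<z_2$, which forces $z_1=q_1$ and $z_2=\min\{q_2,b_3\}$. We then replace the four factors by the quadratic of Lemma~\ref{lem:edge} with $z=z_2$. Since $G_\cB=G$ on $(-\infty,z_2)$, the integral over this half-line remains nonnegative. The signs on $(z_2,\infty)$ are unchanged, and $I\subseteq(z_2,\infty)$.

In either case the degree drops by two. Reducibility and reduction at the right edge are defined by reflection. For $K\ge5$ the two reductions involve different factors, and the new roots stay on their own sides. Since Lemma~\ref{lem:edge} allows any admissible $S$, both reductions can then be made together. Properties 2 and 3 follow.

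\emph{Step 3: The degree.}
If $r=0$, the word has $2K$ runs and both edges are reducible. Reduce both if $K\ge5$, and only the left one if $K\in\{3,4\}$. This gives $\deg g+1=m_K$. If $r\in\{K-1,K\}$, the length of the word already gives the claim.

Let $2\le r\le K-2$. If an edge is reducible, one reduction gives $\deg g+1\le2K-r-2$. If neither is, then at most two indices lie on each side of $\cB$, and each side with two indices produces a repeated letter at its junction with $\cB$. The number of runs is then at most $K$ plus the number of nonempty sides. With one nonempty side this is $K+1$. With two, the word starts with $+$ and ends with $-$, so the number of runs is even and at most $K+2$. Both bounds give at most $2\lfloor K/2\rfloor+2$ runs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

By continuity we may assume $t>0$. Every polynomial $g$ from Lemma~\ref{lem:test} has degree less than $m_K$ and roots in $[b_1,b_K]$. So~\eqref{eq:parts} gives
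\begin{equation}\label{eq:gdelta}
\Big|\int gG\Big|\le C\delta .
\end{equation}
Since $g$ has fewer than $2K$ roots, we also have the following fact:
\begin{equation}\label{eq:avoid}
\text{at least half of any interval $I$ is at distance at least $|I|/(8K)$ from every root.}
\end{equation}

\paragraph{Step 1: The variance.}
Take $\cB=\emptyset$. Because $F'\le K/\sqrt{2\pi t}$, the interval $\{9/4\le F\le11/4\}\subset(q_2,q_3)$ has length at least $\sqrt t/K$. On it $|G|\ge1/4$, since $F-G$ is an integer. Lemma~\ref{lem:test} and~\eqref{eq:avoid} give $\int gG\ge c\,t^{(\deg g+1)/2}\ge c\,t^{m_K/2}$. With~\eqref{eq:gdelta}, this proves part~1.

\paragraph{Step 2: Choice of a cluster.}
Let $W=\max_k|a_k-b_k|$, attained at $k_0$. It suffices to bound $W$, and we may assume $W>0$. Put $e(x)=W+|x-a_{k_0}|$, and let $D_1\le\dots\le D_K$ be the ordered values of $e(a_k)$. These lie in $[W,4\beta]$. Choose sets of consecutive indices $\{k_0\}=\cB_1\subset\dots\subset\cB_K$, where $\cB_i$ corresponds to the $i$ smallest values.

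Let $\eta\le1/(4K^2)$ be a constant, to be fixed in Step~4. Call $r\in\{3,\dots,K\}$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
t\,D_r^{r-3}\le\eta\,W^{r-1}.
\end{equation}
If $3$ is not admissible, then $W\le C\sqrt t$. Part~1 and $W\le2\beta$ then give $W\le Cw_2$, where the $w_r$ are evaluated at $(\delta,t,\beta)$, and we are done.

Otherwise $K\sqrt t\le W/2$. Let $r$ be the largest admissible value, let $g$ be the polynomial for $\cB=\cB_r$, and put $\Pi=\prod_\zeta e(\zeta)$, where $\zeta$ runs over the roots of $g$.

\paragraph{Step 3: Location of the roots.}
We claim that for $1\le i\le\min\{r,K-1\}$,
\begin{equation}\label{eq:roots}
\text{all but at most $i-1$ roots of $g$ satisfy } e(\zeta)\ge cD_{i+1}.
\end{equation}
For $k\notin\cB_r$ we have $e(b_k)\ge e(a_k)/2\ge D_{i+1}/2$. Next, $z_k$ is at least as close as $q_k$ to the midpoint of $[b_k,b_{k+1}]$. So Lemma~\ref{lem:location} gives $|z_k-(a_k+a_{k+1})/2|\le CW$. The points $a_k$ and $a_{k+1}$ lie weakly on the same side of $a_{k_0}$, and therefore $e(z_k)\ge c\max\{e(a_k),e(a_{k+1})\}$. This is at least $cD_{i+1}$, except possibly for the $i-1$ indices with $k,k+1\in\cB_i$.

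Finally, suppose $1,2\notin\cB_r$, so that $k_0\ge3$. A root $\gamma\le z_2$ satisfies $a_{k_0}-\gamma\ge(a_{k_0}-a_2)/2-CW$, whence $e(\gamma)\ge c\,e(a_2)\ge cD_{i+1}$. The right edge is symmetric. This proves~\eqref{eq:roots}.

\paragraph{Step 4: Main term and error term.}
The interval $I$ between $\bar x_{k_0}$ and $b_{k_0}$ has length at least $W/2$ and lies within $W$ of $a_{k_0}$. On it $|G_\cB|\ge1$. At the points given by~\eqref{eq:avoid}, every root satisfies $|x-\zeta|\ge c\,e(\zeta)$. Hence
\begin{equation}\label{eq:mainterm}
\int gG_\cB\ge cW\Pi .
\end{equation}

Let $f'=g$. Then $\int g(G-G_\cB)=\sum_{k\in\cB}\big(f(\bar x_k)-\E f(X_k)\big)$. For $k\in\cB$ and $x$ between $\bar x_k$ and $X_k$, we have $|x-\zeta|\le(1+|X_k-\bar x_k|/D_r)(D_r+e(\zeta))$. Therefore
\[
|g'(x)|\le\frac{2K}{D_r}\Big(1+\frac{|X_k-\bar x_k|}{D_r}\Big)^{2K}\prod_\zeta\big(D_r+e(\zeta)\big).
\]
By~\eqref{eq:roots} with $i=r-1$, the last product is at most $C(D_r/W)^{r-2}\Pi$. Now apply Taylor's formula at $\bar x_k$. The linear term has mean zero, so Lemma~\ref{lem:location}, the bound $\sqrt t\le D_r$, and~\eqref{eq:admissible} yield
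\[
\Big|\int g(G-G_\cB)\Big|\le C\,\frac t{D_r}\Big(\frac{D_r}W\Big)^{r-2}\Pi\le C\eta\,W\Pi .
\]
The constants here and in~\eqref{eq:mainterm} do not depend on $\eta$. Fix $\eta$ so small that this error is at most half of the right side of~\eqref{eq:mainterm}. Then~\eqref{eq:gdelta} gives $W\Pi\le C\delta$.

\paragraph{Step 5: Conclusion.}
If $r=K$, then $\deg g<K$ and $W\Pi\ge cW^K$. So $W\le C\min\{\beta,\delta^{1/K}\}$.

If $r<K$, put $s=D_{r+1}\in[W,4\beta]$. Since $r+1$ is not admissible, $W^rs^{2-r}\le Ct$. By~\eqref{eq:roots} with $i=r$, and since $s$ is bounded,
\[
C\delta\ge W\Pi\ge cW(W/s)^{r-1}s^{\deg g}\ge cW^rs^{\nu_r-r}.
\]
After dividing $W$ and $s$ by the same large constant, the pair satisfies~\eqref{eq:feasible} with $\eps=t$. Hence $W\le Cw_r$. \qed

\section{Construction: proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Step 1: Three base configurations.}
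We place $r\ge2$ means at the origin and the others at distinct nonzero nodes $x_1,\dots,x_M$. Write
\[
Q(x)=\prod_{j=1}^M(x-x_j),\qquad\omega_j=\frac1{x_j^r\,Q'(x_j)^2},\qquad\nu=r+2M .
\]
A node is \emph{simple} if it carries one mean. We use three types of configuration.
\begin{enumerate}
\item[(A)] One simple node $x_1=1$. Here $r=K-1$ and $\nu=K+1$.
\item[(B)] Two simple nodes $\pm1$, with $K$ even. Here $r=K-2$ and $\nu=K+2$.
\item[(C)] Simple nodes $0<x_1<\dots<x_{M-1}<1$ and a node $x_M=1$ carrying two means, where $M\ge2$ and $\omega_1=\dots=\omega_{M-1}=4\omega_M$. Here $r=K-M-1$ and $\nu=2K-r-2$.
\end{enumerate}
In each type, $\omega_j=\omega_1$ at all simple nodes. By~\eqref{eq:nu}, for every $2\le r\le K-1$ there is a type with $\nu=\nu_r$ whose cluster size $r'$ is at least $r$. As $u^{r'}\le u^r$, it suffices to prove the proposition for the pair $(r,\nu)$ of each type.

To see that type (C) exists, we use the Hobby--Rice theorem~\cite{HR}: given $N$ integrable functions on $[0,1]$, there is a $\pm1$-valued step function with at most $N$ jumps that is orthogonal to all of them. Apply it to the derivatives of $x^{r/2+i}$, $0\le i\le M-2$. We obtain points $0<x_1<\dots<x_l<1$, with $l\le M-1$, such that
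\begin{equation}\label{eq:HR}
\phi(0)+2\sum_{j=1}^l(-1)^j\phi(x_j)+(-1)^{l+1}\phi(1)=0
\end{equation}
for all $\phi=x^{r/2}p$ with $\deg p\le M-2$. Here $\phi(0)=0$. Evaluations of such $p$ at fewer than $M$ points are linearly independent, so $l=M-1$. At $M$ points the only relation, up to scale, is $\sum_jp(x_j)/Q'(x_j)=0$. Comparing coefficients gives $\omega_1=\dots=\omega_{M-1}=4\omega_M$.

When $r=2$, relation~\eqref{eq:HR} holds for all polynomials $\phi$ of degree at most $M-1$, because it also holds for constants. The same comparison at the $M+1$ roots of $xQ$ gives $|Q(0)|=|Q'(1)|$, so that $\omega_1Q(0)^2=4$.

\paragraph{Step 2: A linear relation.}
If $\deg g\le\nu-2$, the residues of $g/(x^rQ^2)$ sum to zero. The residue at $x_j$ is
\[
\omega_j\big(g'(x_j)-\kappa_jg(x_j)\big),\qquad\kappa_j=\frac r{x_j}+\frac{Q''(x_j)}{Q'(x_j)} .
\]
Multiplying by $-1/(2\omega_1)$, we obtain
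\begin{equation}\label{eq:relation}
\sum_{l=1}^r\alpha_l\,g^{(l-1)}(0)+\sum_{j\ \mathrm{simple}}\frac{\kappa_jg(x_j)-g'(x_j)}2+\Big[\frac{\kappa_Mg(1)-g'(1)}8\Big]=0
\end{equation}
for some real $\alpha_l$, where $\alpha_r=-1/\big(2\omega_1(r-1)!\,Q(0)^2\big)\ne0$. Here and below, the bracketed term is present only in type (C).

\paragraph{Step 3: A family of perturbations.}
For parameters $y\in\R^r$, $v\in\R^M$, $x_j'$ ($j$ simple), $u$ and $t$, define $a$ and $b$ as follows.
\begin{itemize}
\item The cluster of $a$ is $u,2u,\dots,ru$. The cluster of $b$ is the multiset of $r$ complex numbers whose $l$th power sum is $\sum_{i=1}^r(iu)^l+ty_l$, for $1\le l\le r$.
\item At a simple node, $a$ has the point $x_j'$ and $b$ has the point $x_j'+tv_j$.
\item In type (C), $a$ has two copies of $1$, and $b$ has the points $1+tv_M/2\pm\sqrt{7t/8}$.
\end{itemize}
By Newton's identities, each $L_j(a,b,t)$ is a real polynomial in the parameters. It vanishes at $t=0$. So $\Psi=(L_j/t)_{1\le j<\nu}$ is a polynomial map into $\R^{\nu-1}$.

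Regard $\Psi$ as a linear functional on polynomials $f$ of degree less than $\nu$, modulo constants, and write $g=f'$. At $u=t=0$ it equals
\begin{equation}\label{eq:Psi}
\sum_{l=1}^r\frac{y_l}{l!}g^{(l-1)}(0)-\frac r2g'(0)+\sum_{j\ \mathrm{simple}}\Big(v_jg(x_j')-\frac{g'(x_j')}2\Big)+\Big[v_Mg(1)-\frac{g'(1)}8\Big].
\end{equation}
Power sums of the cluster of order greater than $r$ do not contribute, since they are polynomials in the first $r$ power sums with no constant or linear terms.

Choose $x_j'=x_j$ and $v_j=\kappa_j/2$ at the simple nodes, $v_M=\kappa_M/8$ in type (C), and $y$ so that~\eqref{eq:Psi} coincides with~\eqref{eq:relation}. At this base point $\Psi=0$. Moreover, $y_r\ne0$. For $r\ge3$ this holds because $y_r=r!\,\alpha_r$. For $r=2$ we have $y_2=2-1/(\omega_1Q(0)^2)$, which equals $1$, $-2$ and $7/4$ in types (A), (B) and (C), respectively.

\paragraph{Step 4: Surjectivity.}
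We show that the derivative of $\Psi$ in $(y,v,x')$ is onto at the base point. Suppose that $g$, of degree at most $\nu-2$, is annihilated by all these partial derivatives. Those in $y$ and $v$ force $g=x^rQS$ for a polynomial $S$ of degree at most $M-2$. If $M=1$, this already gives $g=0$. The derivative in $x_j'$ gives
\[
0=\kappa_jg'(x_j)-g''(x_j)=-x_j^{r-1}Q'(x_j)\big(2x_jS'(x_j)+rS(x_j)\big).
\]
There are at least $M-1$ simple nodes, so $2xS'+rS$ vanishes identically. This operation multiplies the coefficient of $x^i$ in $S$ by $2i+r>0$. Hence $S=0$ and $g=0$.

\paragraph{Step 5: Real solutions.}
By the implicit function theorem, $\Psi=0$ has a real solution $(y,v,x')$ for all small $(u,t)$, which tends to the base point as $(u,t)\to0$. Take $t=\eta u^r$, with a small constant $\eta\in(0,1]$ and $0<u\le u_0\le1$. Write the cluster of $b$ as $u\zeta_1,\dots,u\zeta_r$. Then
\[
\sum_{i=1}^r\zeta_i^l=\sum_{i=1}^ri^l+\eta u^{r-l}y_l,\qquad1\le l\le r .
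\]
For small $\eta$, the $\zeta_i$ are the roots of a small real perturbation of $\prod_i(x-i)$, so they are real. The equation with $l=r$, together with $|y_r|\ge c$, shows that they are at distance at least $c$ from every permutation of $(1,\dots,r)$. For small $u_0$ the clusters are separated from the other points, so $\dperm(a,b)\ge cu$. Replacing $u$ by $u_0u$ covers all $u\in(0,1]$. \qed

\section{Mean estimation: proofs}\label{app:stat}

\subsection{Two standard reductions}

For any two configurations $\bm\mu,\bm\mu'$, there is a unit vector $v$ such that
\begin{equation}\label{eq:slice}
\dperm(\bm\mu,\bm\mu')\le C\,\dperm\big((v^\top\mu_k)_k,(v^\top\mu_k')_k\big).
\end{equation}
Indeed, by a union bound, a uniformly random $v$ satisfies $|v^\top(\mu_i-\mu_j')|\ge c\|\mu_i-\mu_j'\|$ for all $i,j$ with positive probability.

\begin{lem}\label{lem:chi}
Let $a,b\in[-C,C]^K$, $0\le t\le1$ and $K\le\nu\le2K$. Suppose that $L_j(a,b,t)=0$ for $1\le j<\nu$. Put $\theta=1$ if $\nu=K$ and $\theta=t$ if $\nu>K$. Then, for $0<s\le c$,
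\[
\chi^2\big(P_{sa,\,1+s^2t}\,\big\|\,P_{sb,\,1}\big)\le C\theta^2s^{2\nu}.
\]
\end{lem}

\begin{proof}
A common translation preserves the hypotheses and the divergence, so assume $\sum_kb_k=0$. For $j\ge1$,
\[
\big|\E(a_k+\sqrt tZ)^j-a_k^j\big|=\Big|\binom j2\int_0^t\E(a_k+\sqrt uZ)^{j-2}\,du\Big|\le tC^j\sqrt{j!},
\]
where the middle term is read as zero for $j=1$. Also, $|\sum_kb_k^j-\sum_ka_k^j|\le\theta C^j$. This is trivial for $\nu=K$. For $\nu>K$, the first $K$ power sums differ by at most $Ct$, and hence so do the coefficients of $A=\prod_k(z-a_k)$ and $B=\prod_k(z-b_k)$. The bound then follows by integrating $z^j(B'/B-A'/A)$ over a fixed large circle. Thus $|L_j|\le\theta C^j\sqrt{j!}$.

By Jensen's inequality, the density of $P_{sb,1}$ is at least $c\varphi$. The monic Hermite polynomials satisfy $\E\,\mathrm{He}_j(X+Z)=\E X^j$ for $X$ independent of $Z$. Parseval's identity in $L^2(\varphi)$ therefore gives
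\[
\chi^2\le C\sum_{j\ge\nu}\frac{s^{2j}L_j^2}{j!}\le C\theta^2s^{2\nu}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

Project both mixtures on a unit vector, and rescale so that Proposition~\ref{prop:upper} applies, with $t$ the difference between the larger and the smaller projected variance. Since $\delta=0$, the projected variances agree, and so do the projected means up to permutation. This holds in every direction. So the covariance matrices agree, and~\eqref{eq:slice} shows that the means agree.

For sharpness, take $a,b,t$ from Proposition~\ref{prop:lower} with $r=2$. Place the means on the first coordinate axis, and use the covariance $I_d+te_1e_1^\top$ for $a$ and $I_d$ for $b$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\delta=n^{-1/2}$.

\paragraph{Step 1: Upper bound.}
Let $(\widehat{\bm\mu},\widehat\Sigma)$ be a measurable minimizer, over the compact set $\Theta(\beta,\eps)$, of the largest difference between the model and empirical moments of order at most $m_K$. Let $\widehat\delta$ be this difference at the true parameter. Then $\E\widehat\delta^{\,2}\le C\delta^2$, and the fitted and true moments differ by at most $2\widehat\delta$.

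Project on the vector $v$ of~\eqref{eq:slice}. The projected variances differ by some $t\le2\eps$. Proposition~\ref{prop:upper} gives
\[
\dperm(\widehat{\bm\mu},\bm\mu)\le C\,\Omega(C\widehat\delta,2\eps,\beta)\le C\,(1+\widehat\delta/\delta)\,\Omega(\delta,\eps,\beta),
\]
because all exponents of $\delta$ and $\eps$ in $\Omega$ lie in $[0,1]$. Now square and take expectations.

\paragraph{Step 2: Lower bound.}
If two parameters give distributions with $\chi^2\le1/n$, the total variation distance between their $n$-fold products is at most $\frac12\sqrt{e-1}<1$. By Le Cam's two-point argument, $\cR_n$ is then at least a constant times the distance between their means. It suffices to find such pairs on the line and embed them as in Appendix~\ref{app:moments}.

First take $a=(1,\dots,K)$, and let $b$ be the real roots obtained by a small fixed change in the constant coefficient of $\prod_k(x-k)$. The first $K-1$ power sums agree. Lemma~\ref{lem:chi} with $t=0$, $\nu=K$ and $s=c\min\{\beta,\delta^{1/K}\}$ gives
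\begin{equation}\label{eq:known}
\cR_n\ge\cR_n^{\mathrm{iso}}\ge c\min\{\beta,\delta^{1/K}\}.
\end{equation}

Next suppose $w=w_r>0$, and choose $s$ as in~\eqref{eq:feasible}. Take $a,b,t$ from Proposition~\ref{prop:lower} with $u=w/s$, and scale by $c_0s$ for a small constant $c_0$. The means lie in $[-\beta,\beta]$. The variances are $1+c_0^2s^2t$ and $1$, and $s^2t\le w^rs^{2-r}\le\eps$. So both parameters belong to $\Theta(\beta,\eps)$. By Lemma~\ref{lem:chi},
\[
\chi^2\le Cc_0^{2\nu_r}\big(w^rs^{\nu_r-r}\big)^2\le1/n .
\]
The means are at distance at least $cw$. Hence $\cR_n\ge cw_r$. \qed

\subsection{Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:low}}

Since $\delta=n^{-1/2}\le1$ and $K<\nu_r\le m_K$,
\[
\min\{\beta,\delta^{1/m_K},\sqrt\eps\}\le\Omega(\delta,\eps,\beta)\le\min\{\beta,\delta^{1/m_K}\}.
\]
This gives the rate for the means in Corollary~\ref{cor:fixed}(1), and it gives Corollary~\ref{cor:low}(2). Corollary~\ref{cor:low}(1) follows from $w_r/\beta\le(\eps/\beta^2)^{1/r}$.

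For the covariance, applying Proposition~\ref{prop:upper}(1) in every direction gives $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le C\widehat\delta^{\,2/m_K}$. For the lower bound, scale the pair of Proposition~\ref{prop:lower} with $r=2$ and $u=1$ by $c\delta^{1/m_K}$. It has $\chi^2\le1/n$, and its variances differ by at least $c\delta^{2/m_K}$.

It remains to prove Corollary~\ref{cor:fixed}(2). Write $\eps=A\delta^{(K+1)/(2K)}$. Suppose that $w\ge\delta^{1/K}$ satisfies~\eqref{eq:feasible}. As $\nu_r\le2K-r$ and $s$ is bounded, we have $w^rs^{2(K-r)}\le C\delta$, so $s\le C\delta^{1/(2K)}$. Since $r\le K-1$,
\[
w^r\le\eps s^{r-2}\le CA\,\delta^{(K+r-1)/(2K)}\le CA\,\delta^{r/K}.
\]
Thus $\Omega=O(\delta^{1/K})$ when $A$ is bounded. Conversely,
\[
w_{K-1}=\min\Big\{\beta,\ \ \delta^{\frac1{K+1}},\ \ (A\beta^{K-3})^{\frac1{K-1}}\delta^{\frac{K+1}{2K(K-1)}},\ \ A^{\frac2{(K-1)^2}}\delta^{\frac1K}\Big\}.
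\]
Since $K+1\le2(K-1)$, the ratio $w_{K-1}/\delta^{1/K}$ tends to infinity along any subsequence on which $A\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:iso}}

The lower bound is~\eqref{eq:known}, and the pair used there shows that $K-1$ moments do not suffice.

Consider two isotropic mixtures, with bounded means, whose moments up to order $K$ differ by at most $\delta$. Take $v$ from~\eqref{eq:slice}, choose a unit vector $v'\perp v$, and put $\xi=v+\mathrm iv'$. The projection of isotropic noise on $\xi$ is a circular complex Gaussian, so all its positive integer powers have mean zero. Therefore, whatever the variance,
\[
\E(\xi^\top Y)^j=\frac1K\sum_k(\xi^\top\mu_k)^j,\qquad Y\sim P_{\bm\mu,\sigma^2I_d}.
\]
By Newton's identities, the monic polynomials with roots $\xi^\top\mu_k$ and $\xi^\top\mu_k'$ have coefficients within $C\delta$ of each other. Ostrowski's theorem~\cite{Ost} states that the roots of two such polynomials of degree $K$, lying in a fixed disc, can be matched within $C\delta^{1/K}$. Taking real parts and using~\eqref{eq:slice} gives $\dperm(\bm\mu,\bm\mu')\le C\delta^{1/K}$.

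The case $\delta=0$ proves identification. For the risk, fit the moments of order at most $K$ over the isotropic part of $\Theta(\beta,\eps)$, and argue as in Step~1 of the proof of Theorem~\ref{thm:main}, using also $\dperm\le2\sqrt K\beta$. \qed

\end{document}
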